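# A Trichotomy in the Smooth Approximation Capabilities of Nonadditive Fuzzy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Additive fuzzy systems built from smooth ingredients approximate functions together with their derivatives. This paper studies the same property for systems whose conjunction and implication are continuous t-norms and whose aggregation is a continuous t-conorm. Membership functions are continuous and convex but otherwise free, the centroid is taken over the real line, and only the output is required to be smooth. Three regimes appear. Mamdani's min–min–max systems fail at first order: with \(N\ge2\) inputs, no continuously differentiable output is closer to \(x_1x_2\), in the \(C^1\) norm of \([-1,1]^N\), than the zero function is. If only the implication is changed, as in Larsen's systems, first derivatives can always be approximated, but approximation of second derivatives fails with seven or more inputs. Every other choice of operators approximates derivatives of all orders, provided that, when the aggregation is max, the conjunction has a generator that is smooth on some interval. In that last case, a number of rules independent of the target and the accuracy suffices.

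**Index Terms**—Derivatives, Mamdani systems, nonadditive fuzzy systems, t-norms, universal approximation.

## I. INTRODUCTION

The classical universal approximation theorems (e.g., [2], [3], and [4]) leave the designer of a fuzzy system great freedom. Continuous functions can be uniformly approximated under almost any reasonable choice of logical operators.

Many applications, however, use the derivatives of the model. Landajo, Río, and Pérez [1] and Kreinovich, Nguyen, and Yam [5] showed that fuzzy systems with smooth ingredients approximate these as well. Related results cover Gaussian sets [6], B-splines [7], and smooth compositions [8]. Bede and Peterson [9] obtained continuously differentiable outputs under max aggregation for a single input.

These results leave out the multi-input systems of Mamdani [10] and Larsen [11], which are built from min and max. The first problem proposed in [1] is to extend the theory to nonadditive systems with nonsmooth operators and membership functions. Nonsmoothness of the ingredients does not settle this problem. The centroid is an integral, which may smooth a corner, and a quotient, in which corners may cancel.

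In this paper we classify the operators by the number of derivatives that they can approximate in every dimension. For continuous convex membership functions, and under one mild regularity condition on the conjunction, that number is zero, one, or infinity. It is zero only for Mamdani's operators. The two negative results hold for any number of rules, and we know of no earlier obstruction of this kind. Their source is geometric: the numerator and denominator of the centroid are distribution functions of measures carried by curves in Mamdani's case, and by surfaces in Larsen's.

Several tools are borrowed. The device of mollifying a unit and differentiating it with respect to its parameters follows Leshno *et al.* [13]. The labeling of grid cells by a sum of univariate functions is Kolmogorov's [14], and the closing parity argument for Larsen's systems is in the manner of Minsky and Papert [16]. For neural networks with special activations, approximation of derivatives at a fixed size was obtained by Li, Yang, and Zhang [15].

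Section II defines the systems, and Section III states the results. Section IV draws two consequences for production economics, and Section V lists what remains open. Proofs are in the Appendix.

## II. BASIC NOTIONS

Let \(K=\prod_{i=1}^N[a_i,b_i]\) be a box with nonempty interior \(U\), and put
\[
\rho_{r,K}(g)=\max_{|\alpha|\le r}\ \sup_{X\in U}|D^\alpha g(X)|.
\]
As in [1], \(E^r(\mathbb R^N)\) is \(C^r(\mathbb R^N)\) with the topology of these seminorms.

A *rule base* is a finite list of rules
\[
\text{IF } x_1 \text{ is } A_{1j}\text{ AND }\cdots\text{ AND } x_N\text{ is }A_{Nj}\text{ THEN } y \text{ is } B_j,\qquad j=1,\dots,m.
\]
The membership functions \(A_{ij},B_j:\mathbb R\to[0,1]\) are continuous and *convex* in the fuzzy sense, i.e., their upper level sets are intervals. They need not be normal or differentiable. A *default rule* has all its antecedents identically equal to 1.

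Fix continuous t-norms \(T\) (conjunction) and \(I\) (implication), and a continuous t-conorm \(S\) (aggregation). Set
\[
w_j(X)=T\big(A_{1j}(x_1),\dots,A_{Nj}(x_N)\big),\qquad
\mu(X,y)=\mathop{S}_{j=1}^m I\big(w_j(X),B_j(y)\big).
\]
The *output* is the centroid
\[
F=\frac PQ,\qquad P(X)=\int_{\mathbb R}y\,\mu(X,y)\,dy,\qquad Q(X)=\int_{\mathbb R}\mu(X,y)\,dy .
\]
We assume that \((1+|y|)S(B_1(y),\dots,B_m(y))\) is integrable, so that \(P\) and \(Q\) are continuous. Let \(\mathcal A_N^r(T,I,S)\) be the class of outputs with \(Q>0\) everywhere and \(F\in C^r(\mathbb R^N)\).

*Mamdani systems* have \((T,I,S)=(\min,\min,\max)\). *Larsen-type systems* have \(T=\min\), \(I\ne\min\), and \(S=\max\).

The representation of continuous t-norms by ordinal sums and generators [17, Theorems 5.1 and 5.11] gives the following two facts.

For a continuous t-norm \(T\neq\min\), there are \(a<b\) and a continuous nonincreasing \(h:[0,\infty)\to[a,b]\), strictly decreasing on \([0,4]\), such that
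\[
h(0)=b,\qquad T(h(u),h(v))=h(u+v). \tag{1}
\]
For a continuous t-conorm \(S\ne\max\), there are \(a<b\) and a continuous nondecreasing \(h:[0,\infty)\to[a,b]\) such that
\[
h(0)=a,\qquad h(\infty)=b,\qquad S(h(u),h(v))=h(u+v), \tag{2}
\]
and \(S(p,q)=q\) whenever \(p\le a\le q\) or \(p\le b\le q\).

We call \(T\ne\min\) *regular* if \(h\) in (1) can be chosen \(C^\infty\), with \(h'\ne0\), on some open interval. The product and Łukasiewicz t-norms are regular. So are the continuous Archimedean members of the Hamacher, Frank, Yager, and Dombi families.

We write \(F_i,F_{ik}\) for classical partial derivatives of the output, and \(\partial_i,\partial_{ik},\dots\) for distributional derivatives. For four distinct indices, put
\[
\Pi_{ijkl}(F)=F_{ij}F_kF_l+F_{kl}F_iF_j-F_{ik}F_jF_l-F_{jl}F_iF_k .
\]

## III. MAIN RESULTS

### A. The Classification

**Theorem 1:** Let \(T,I\) be continuous t-norms and \(S\) a continuous t-conorm. If \(S=\max\) and \(T\neq\min\), assume that \(T\) is regular. Then the denseness of \(\mathcal A_N^r(T,I,S)\) in \(E^r(\mathbb R^N)\) is as follows.

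| Operators | Dense | Not dense |
|---|---|---|
| Mamdani | \(r=0\), all \(N\) | \(r\ge1\), \(N\ge2\) |
| Larsen-type | \(r\le1\), all \(N\) | \(r\ge2\), \(N\ge7\) |
| \((T,S)\ne(\min,\max)\) | all \(r\), all \(N\) | never |

**Proof:** The first row follows from Theorems 2 and 3, the second from Theorem 4, and the third from Theorem 5.

Differentiability of the operators is thus not the deciding property. With Łukasiewicz conjunction, min implication, and max aggregation, all three operators have corners, yet derivatives of every order can be approximated.

### B. Mamdani Systems

**Theorem 2:** Let \(F=P/Q\) be the output of a Mamdani system, with \(Q>0\) on a box \(K\).

a) If \(N\ge2\) and \(F\in C^1(U)\), then for all fixed values of the other variables,
\[
\partial_1(Q^2F_2)+\partial_2(Q^2F_1)=0 \tag{3}
\]
in \(U\). Consequently, if \(K=[-1,1]^N\), then
\[
\rho_{1,K}(F-x_1x_2)\ge1 .
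\]

b) If \(N\geq3\), \(F\in C^1(U)\), and \(F\) is not constant on any segment in \(U\) parallel to an axis, then there are univariate functions \(p_i,q_i\) such that, on \(K\),
\[
P=\sum_{i=1}^N p_i(x_i),\qquad Q=\sum_{i=1}^N q_i(x_i).
\]

c) If \(N\ge4\), then \(\Pi_{1234}(F)=0\) on every open subset of \(U\) where \(F\) is \(C^2\).

The same statements hold for zero-order Takagi–Sugeno systems with min conjunction, where \(P=\sum_j\beta_jw_j\) and \(Q=\sum_jw_j\).

**Proof:** See Appendix.

The bound in a) is attained by \(F=0\). For the simplest interaction between two inputs, therefore, no smooth Mamdani model improves on the null model in this norm. Part b) applies to every smooth model that is strictly monotone in each input.

Gradients can nevertheless be approximated almost everywhere if the output is allowed to have corners.

**Theorem 3:** Let \(f\in C^1(\mathbb R^N)\), let \(K\) be a box, and let \(\varepsilon>0\). There is a Mamdani system, consisting of one default rule and rules with symmetric triangular sets, whose output is Lipschitz and satisfies \(|F-f|<\varepsilon\) on \(K\) and \(|\nabla F-\nabla f|<\varepsilon\) almost everywhere on \(K\).

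**Proof:** See Appendix.

Together, Theorems 2 and 3 show that the corners of a Mamdani surface can be made arbitrarily shallow, but in general cannot be removed.

### C. Larsen-Type Systems

**Theorem 4:** Let \(S=\max\), and let \(I\neq\min\) be any continuous t-norm.

a) For every continuous t-norm \(T\) and every \(N\), the class \(\mathcal A_N^1(T,I,\max)\) is dense in \(E^1(\mathbb R^N)\).

b) Let \(T=\min\), \(N\ge7\), \(K=[-1,1]^N\), and
\[
f(X)=x_1x_2x_3+x_4x_5+x_6+x_7 .
\]
Every output with \(Q>0\) on \(K\) and \(F\in C^2(U)\) satisfies \(\rho_{2,K}(F-f)\ge1/7\).

**Proof:** See Appendix.

### D. The Remaining Operators

**Theorem 5:** Let \(N\ge1\) and \(r\geq0\), and let \(I\) be any continuous t-norm.

a) If \(S\ne\max\), then for every continuous t-norm \(T\) the \(C^\infty\) outputs are dense in \(E^r(\mathbb R^N)\).

b) If \(S=\max\) and \(T\ne\min\) is regular, then the \(C^\infty\) outputs of systems with at most
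\[
1+6\cdot4^N\binom{N+r}{N}
\]
rules are dense in \(E^r(\mathbb R^N)\).

**Proof:** See Appendix.

**Remark 1:** Part b) contrasts with Moser's theorem [12] that Sugeno controllers with a bounded number of rules are nowhere dense. Here the complexity of the target passes into the shapes of the membership functions, so no saving of parameters is implied.

**Remark 2:** The positive results are existence theorems. Their constructions use default rules and place some consequents far outside the range of the target. Those for Theorems 4a) and 5 also use monotone antecedents that need not be normal. Outside a given box, all antecedents can be altered to be normal and compactly supported without changing the output on the box.

## IV. SOME APPLICATIONS

A principal motivation in [1] is the estimation of production functions and their elasticities. Theorem 2 restricts the use of Mamdani systems for this purpose.

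**Example 1) Three Factors of Production:** Let \(f=x_1^{c_1}x_2^{c_2}x_3^{c_3}\), with \(c_i>0\), on a box \(K\) in the open positive orthant. There is an \(\varepsilon_0>0\) such that every Mamdani output on \(K\) that is \(C^1\) and strictly increasing in each input misses \(f\) by at least \(\varepsilon_0\) at some vertex.

To see this, label the vertices by \(e\in\{0,1\}^3\). There \(f\) is proportional to \(\alpha_1^{e_1}\alpha_2^{e_2}\alpha_3^{e_3}\), with \(\alpha_i>1\). By Theorem 2b), \(P\) and \(Q\) are affine in \(e\). If the errors could tend to zero, normalizing \(Q\) and passing to a subsequence would give a nonzero \(q=q_0+\sum q_ie_i\) with \(fq\) affine in \(e\).

The mixed difference of \(\alpha_1^{e_1}\alpha_2^{e_2}q\) in \(e_1,e_2\) would then vanish for both values of \(e_3\). Subtracting gives \((\alpha_1-1)(\alpha_2-1)q_3=0\). By symmetry \(q_1=q_2=q_3=0\), and then \(q_0=0\), a contradiction.

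Thus a smooth Mamdani model with positive marginal products cannot approximate even the values of this Cobb–Douglas function.

**Example 2) Cross-Elasticities:** The Hicks elasticity of complementarity is \(c_{ik}=FF_{ik}/(F_iF_k)\). By Theorem 2c), wherever a Mamdani model is locally \(C^2\) with nonzero marginal products,
\[
c_{12}+c_{34}=c_{13}+c_{24}.
\]
For the technology \(f=\sqrt{x_1x_2}+\sqrt{x_3x_4}\), the right side is 0, while the left side is
\[
\frac f{\sqrt{x_1x_2}}+\frac f{\sqrt{x_3x_4}}\ge4 .
\]
At every such point, one of these four elasticities is therefore wrong by at least 1. This conclusion does not require the model to be globally smooth.

## V. CONCLUDING REMARKS

Logical operators that are interchangeable for uniform approximation fall into three classes when smooth outputs must also approximate derivatives. Under the hypotheses of Theorem 1, the combination of min conjunction with max aggregation is the only source of failure. The implication then decides whether the failure occurs at first or at second order.

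Two cases remain open. One is the exact order attainable by Larsen-type systems with fewer than seven inputs. The other is the exact order under max aggregation with a nonregular conjunction other than min. It would also be useful to know which positive results survive when the consequents are confined to a prescribed bounded interval.

## APPENDIX

We begin with the tools for the negative results. Call a Borel set *\(k\)-thin* if its \(k\)-dimensional Hausdorff measure is \(\sigma\)-finite. We use three standard facts.

**F1)** A Borel function on an open interval or rectangle that is monotone in each variable is Lipschitz on each of countably many compact sets covering almost all of its domain [18, 3.1.4 and 3.1.8].

**F2)** If \(R\subset\mathbb R^n\) is \((n-1)\)-thin, almost every line parallel to a given axis meets \(R\) in a countable set. If \(n=3\), almost every plane \(x_i=\text{const}\) meets \(R\) in a 1-thin set [18, 2.10.25].

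**F3)** If \(g\) is continuous on an open box in \(\mathbb R^n\) and \(\partial_ig\) is a locally finite measure, then \(|\partial_ig|\) vanishes on \((n-1)\)-thin sets. Indeed, \(|\partial_ig|\) is the integral of the variation measures of \(g\) along lines [19, Section 3.11]. These have no atoms, so F2 applies.

By mollification, the product rule holds for two functions as in F3. It also holds for the product of a \(C^1\) function and a measure whose derivative is a measure.

Write \(\xi<X\) if \(\xi_i<x_i\) for every \(i\). The *distribution function* of a measure \(\nu\) is \(X\mapsto\nu\{\xi:\xi<X\}\).

**Proposition A:** Let \(T=\min\) and \(S=\max\). Put \(d=1\) if \(I=\min\), and \(d=2\) otherwise. On \(U\), the pair \((P,Q)\) is the distribution function of a finite \(\mathbb R^2\)-valued measure \(\nu\) on \(\prod_i[a_i,b_i)\). This measure is carried by a \(\sigma\)-compact set \(E\subset K\) such that:

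1. \(E\) is \(d\)-thin;
2. for every \(i\) and \(x\in(a_i,b_i)\), the slice \(E\cap\{\xi_i=x\}\) is finite if \(d=1\), and 1-thin if \(d=2\).

The statement with \(d=1\) also holds for the Takagi–Sugeno systems of Theorem 2.

**Proof:**

1) For \(\omega=(y,t)\in\mathbb R\times(0,1)\), let
\[
J_{ij}(\omega)=\{x\in[a_i,b_i]: I(A_{ij}(x),B_j(y))>t\}.
\]
This is a relatively open interval. Since \(I\) is monotone, \(\mu(X,y)>t\) exactly when \(X\in\bigcup_j\prod_iJ_{ij}(\omega)\). If \(\chi_\omega\) is the indicator of that union, then
\[
(P,Q)(X)=\int\chi_\omega(X)\,(y,1)\,dy\,dt .
\]

2) Let \(\xi_{ij}^\pm(\omega)\) be the endpoints of \(J_{ij}(\omega)\). When the interval is empty, set both equal to a fixed maximizer of \(A_{ij}\) on \([a_i,b_i]\). That point belongs to the interval whenever it is nonempty. The endpoints are therefore semicontinuous, monotone in \(t\), and monotone in \(y\) on each side of a maximizer of \(B_j\). Hence F1 applies to them.

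3) Call rule \(j\) *active* at \(\omega\) if all its intervals are nonempty. Divide \(\mathbb R\times(0,1)\) into finitely many Borel pieces according to the set of active rules, and discard the piece with none. On the other pieces \(t<\max_jB_j(y)\), so \((y,1)\) is integrable.

Unless some \(x_i\) equals one of the \(\xi_{ij}^\pm(\omega)\),
\[
\chi_\omega(X)=1-\prod_{j\text{ active}}\Big(1-\prod_i\big(\mathbf 1[\xi_{ij}^-<x_i]-\mathbf 1[\xi_{ij}^+<x_i]\big)\Big).
\]
On each piece, this expands into finitely many terms \(\pm\mathbf 1[\eta(\omega)<X]\). Each coordinate \(\eta_i\) is the maximum of some endpoints \(\xi^\pm_{ij}\) of active rules.

Let \(\nu\) be the corresponding signed sum of the images of \((y,1)\,dy\,dt\) under the maps \(\eta\), restricted to \(\prod_i[a_i,b_i)\). By Fubini's theorem its distribution function equals \((P,Q)\) almost everywhere. Both are continuous from below, so they agree on \(U\).

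4) By F1, almost all of each piece is covered by countably many compact subsets on which its maps \(\eta\) are Lipschitz. Let \(E\) be the union of their images. Then \(E\) is 2-thin and carries \(\nu\).

If \(\eta_i(\omega)=x\in(a_i,b_i)\), then \(x\) is an endpoint of a nonempty \(J_{ij}(\omega)\). By continuity,
\[
t=I(A_{ij}(x),B_j(y)).
\]
Thus \(\omega\) lies on one of \(m\) graphs of piecewise monotone functions of \(y\). These graphs are 1-thin, and hence so is the slice.

5) If \(I=\min\), an active rule has \(J_{ij}(\omega)=\{x\in[a_i,b_i]:A_{ij}(x)>t\}\). On each piece, \(\eta\) then depends only on \(t\). Applying F1 in this single variable gives a 1-thin carrier \(E\). The equation \(\eta_i=x\) forces \(t=A_{ij}(x)\) for some \(j\), so the slices are finite.

For Takagi–Sugeno systems, apply the same argument to
\[
(P,Q)=\sum_j(\beta_j,1)\int_0^1\prod_i\mathbf 1[A_{ij}(x_i)>t]\,dt .
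\]
Q.E.D.

For a nonempty set \(\Lambda\) of indices, write \(X=(z,X')\), where \(z\in U_\Lambda\) collects the coordinates in \(\Lambda\). Let \(\lambda_\Lambda\) be the marginal of \(|\nu|\) in these coordinates, and put \(\partial_\Lambda=\prod_{i\in\Lambda}\partial_i\). For fixed \(X'\), the derivative \(\partial_\Lambda(P,Q)(\cdot,X')\) is the measure
\[
D\longmapsto\nu\{\xi:\xi_\Lambda\in D,\ \xi'<X'\},\qquad D\subset U_\Lambda . \tag{4}
\]
It is dominated by \(\lambda_\Lambda\) and carried by the projection of \(E\). As a distribution in additional variables, \(\partial_\Lambda(P,Q)\) is dominated by the product of \(\lambda_\Lambda\) and Lebesgue measure.

**Proposition B:** On an open box of dimension at least four, let \((p,q)\) be the distribution function of a finite \(\mathbb R^2\)-valued measure carried by a 1-thin set. If \(F\) is \(C^2\) and \(p=Fq\) almost everywhere, then \(q\,\Pi_{ijkl}(F)=0\) almost everywhere.

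**Proof:** Planar projections of a 1-thin set have area zero. By (4), \(\partial_{ij}p\) and \(\partial_{ij}q\) are therefore singular measures for \(i\ne j\). Let \(g_i\) be the density of the absolutely continuous part of \(\partial_iq\). Taking absolutely continuous parts in
\[
\partial_{ij}p=F\partial_{ij}q+F_i\partial_jq+F_j\partial_iq+F_{ij}q
\]
gives \(qF_{ij}=-F_ig_j-F_jg_i\) almost everywhere. It follows that
\[
q\,(F_{ij}F_kF_l+F_{kl}F_iF_j)=-(g_iF_jF_kF_l+F_ig_jF_kF_l+F_iF_jg_kF_l+F_iF_jF_kg_l).
\]
The right side is symmetric in the four indices, which proves the claim. Q.E.D.

**Proposition C:** In the setting of Proposition A, let \(Q>0\) on \(U\). Let \(\Lambda\) be a nonempty proper set of indices and \(D\subset U_\Lambda\) a Borel set. Suppose that, for every \(X'\), the measures \(\partial_\Lambda P\) and \(F\partial_\Lambda Q\) have the same restriction to \(D\). Suppose also that one of the following holds:

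1. \(d=1\), and \(F\) is not constant on any segment parallel to an axis;
2. \(d=2\), \(F\in C^2(U)\), and \(\Pi_{ijkl}(F)\) has no zeros for some four indices outside \(\Lambda\).

Then \(\lambda_\Lambda(D)=0\).

**Proof:** Disintegrate \(\nu=\int\nu_z\,d\lambda_\Lambda(z)\) [19, Theorem 2.28]. For \(\lambda_\Lambda\)-almost every \(z\), the measure \(\nu_z\) has total variation 1 and is carried by \(\{\xi':(z,\xi')\in E\}\). Let \((p_z,q_z)\) be its distribution function.

By (4), \((p_z,q_z)(X')\) is the density of \(\partial_\Lambda(P,Q)(\cdot,X')\) with respect to \(\lambda_\Lambda\). The hypothesis and Fubini's theorem give, for \(\lambda_\Lambda\)-almost every \(z\in D\),
\[
p_z=F(z,\cdot)\,q_z\quad\text{almost everywhere.}
\]

In case 1, \(\nu_z\) has finite support. Hence \((p_z,q_z)\) is constant on each of finitely many open boxes that cover almost all of its domain. Since \(F(z,\cdot)\) is constant on none of them, \(q_z=0\) almost everywhere. In case 2, the same conclusion follows from Proposition B.

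In both cases \((p_z,q_z)\) vanishes almost everywhere, and then everywhere by continuity from below. A measure on a half-open box is determined by its distribution function, so \(\nu_z=0\). This contradicts total variation 1 unless \(\lambda_\Lambda(D)=0\). Q.E.D.

We shall also use the following identity. Let \(F\in C^1(U)\), and fix all variables except \(x_i,x_k\). Differentiating \(P=FQ\) gives
\[
\partial_{ik}P-F\partial_{ik}Q=F_i\,\partial_kQ+\partial_i(F_kQ). \tag{5}
\]
The last term is a measure because all the others are. Since \(Q\) and \(F_kQ\) are continuous, F3 shows that *both sides of (5) vanish on every 1-thin set*.

**Proof of Theorem 2:**

1) Let \(F\in C^1(U)\). As \(d=1\), the left side of (5) is carried by a 1-thin set. Both sides are therefore zero:
\[
\partial_{ik}P=F\partial_{ik}Q,\qquad \partial_i(F_kQ)=-F_i\,\partial_kQ\qquad(i\ne k). \tag{6}
\]

2) By (6) and the product rule,
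\[
\partial_1(Q^2F_2)=QF_2\,\partial_1Q-QF_1\,\partial_2Q .
\]
Exchanging the indices changes the sign of the right side. This proves (3).

3) By (3) and mollification, the continuous field \((Q^2F_2,Q^2F_1)\) has zero flux through the boundary of every interior rectangle. Suppose that \(K=[-1,1]^N\) and \(\rho_{1,K}(F-x_1x_2)<s<1\). Then \(F_2\) has the sign of \(x_1\) on the sides \(x_1=\pm s\), and \(F_1\) has the sign of \(x_2\) on the sides \(x_2=\pm s\). The flux out of \([-s,s]^2\) is strictly positive, a contradiction. This proves a).

4) Under the hypotheses of b), Proposition C and (6) give \(\lambda_{ik}(U_{ik})=0\) for all \(i\ne k\). All mixed second differences of \(P\) and \(Q\) thus vanish. Both are sums of univariate functions on \(U\), and by continuity on \(K\).

5) For c), apply Propositions A and B to a small box on which \(F\) is \(C^2\), and use \(Q>0\). Q.E.D.

We turn to the constructions. An *area function* is the denominator \(Q\), possibly vanishing, of a rule base with compactly supported consequents. Let \(\mathcal V_r\) be the linear span of the constants and the area functions of class \(C^r(\mathbb R^N)\).

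**Proposition D:** Let \(g=c_0+\sum_{k=1}^nc_kV_k\), where the \(V_k\) are area functions and \(c_1,\dots,c_n\neq0\). For all small \(\delta>0\),
\[
F_\delta=\frac{g}{1+\sum_k\delta^kV_k}
\]
is an output. In particular, \(\mathcal V_r\) lies in the closure of \(\mathcal A^r_N(T,I,S)\).

**Proof:** Since \(I(w,0)=0\) and \(S(0,v)=v\), both \(P\) and \(Q\) add when we join rule bases whose consequents have disjoint supports.

We may take the base of \(V_k\) to be symmetric in \(y\), so that its numerator is zero. If it is not, move its consequents into \(y>0\), add their mirror images, and compress the \(y\) axis by a factor of two.

Replace each consequent \(B(y)\) of this base by \(B\big((y-c_k\delta^{-k})/\delta^k\big)\). Its pair \((P,Q)\) becomes \((c_kV_k,\delta^kV_k)\). Add a default rule with a symmetric triangular consequent of area 1 centered at \(c_0\). For small \(\delta\), these \(n+1\) bases have disjoint supports, and their union has output \(F_\delta\). Q.E.D.

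**Proposition E:** Let \(O\subset\mathbb R^N\) be a product of open intervals, and let \(W\in C^r(O)\) satisfy \(\partial_1\cdots\partial_NW\ne0\) as a distribution. Suppose that \(W(u_1(x_1),\dots,u_N(x_N))\in\mathcal V_r\) for all smooth monotone \(u_i\) whose joint range is relatively compact in \(O\). Then \(\mathcal V_r\) is dense in \(E^r(\mathbb R^N)\).

**Proof:** Some mollification \(\widetilde W\) has \(\partial_1\cdots\partial_N\widetilde W(u^0)=c\ne0\) at some point \(u^0\). Near \(u^0\), it is a \(C^r\) limit of linear combinations of translates of \(W\).

Fix a smooth diffeomorphism \(\varphi:\mathbb R\to(0,1)\) and integers \(k_i\ge0\). For small \(\delta\), the closure of \(\mathcal V_r\) contains
\[
\delta^{-N}\sum_{e\in\{0,1\}^N}(-1)^{N-|e|}\,\widetilde W\Big(\big(u_i^0+\delta e_i\varphi(x_i)^{k_i}\big)_{i=1}^N\Big).
\]
As \(\delta\to0\), this tends to \(c\prod_i\varphi(x_i)^{k_i}\) in \(E^r\). These products span a dense subspace, because polynomials are \(C^r\)-dense on compact boxes in \((0,1)^N\). Q.E.D.

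**Proof of Theorem 3:** A rule whose antecedents are triangles with centers \(c_i\) and half-width \(\sigma\) has firing strength \(w=(1-\|X-c\|_\infty/\sigma)_+\). With consequent \((1-|y|)_+\), its area function is
\[
2w-w^2=\kappa\big((X-c)/\sigma\big),\qquad \kappa(X)=(1-\|X\|_\infty^2)_+ .
\]
We may assume that \(f\) has compact support. Let \(\kappa_\sigma\) be \(\kappa(\cdot/\sigma)\) normalized to have integral 1. For small \(\sigma\), the convolution \(f*\kappa_\sigma\) is close to \(f\) in \(C^1\).

Fix such a \(\sigma\). The Riemann sums of this convolution are linear combinations of area functions, and they converge uniformly. Their gradients converge uniformly off a null set. Indeed, \(\nabla\kappa_\sigma\) is bounded, and it is uniformly Lipschitz on cells that avoid a fixed finite union of bounded pieces of hyperplanes. The cells meeting any translate of that union have total volume tending uniformly to zero. Proposition D, with \(\delta\) small, completes the proof. Q.E.D.

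**Proof of Theorem 4a):**

1) Take \(h\) and \(b\) from (1), applied to \(I\). Fix distinct \(s_1,\dots,s_N\in(0,1)\), let \(O=(0,2)^N\), and let the \(u_i\) be as in Proposition E.

Rule \(i\) has antecedent \(h(u_i(x_i))\) in input \(i\), and antecedent 1 in the other inputs. Its consequent is supported in \([-2,2]\) and equals \(h(1+s_iy)\) on \([-1,1]\).

Add two default rules with consequents \(C(y)\) and \(C(-y)\). Here \(C\) has compact support, is nondecreasing on \((-\infty,2]\), and equals \(h(4-4y)\) on \([0,1]\).

2) For \(1\le|y|\le2\) we have \(w_i\le b\le C(|y|)\). Hence \(\mu\) does not depend on \(X\) for \(|y|\geq1\). For \(|y|\le1\),
\[
\mu=h\Big(\min\big\{4-4|y|,\ \min_i(u_i+1+s_iy)\big\}\Big).
\]
The measure \(\gamma=-dh\) has no atoms and has full support in \([0,4]\). Since \(h(v)=b-\gamma((0,v))\), the area function is a constant minus
\[
W(u)=\int_0^4L(v,u)\,d\gamma(v),\qquad
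L(v,u)=\Big(1-\frac v4-\max\Big\{\frac v4-1,\ \max_i\frac{v-1-u_i}{s_i}\Big\}\Big)_+ .
\]
Here \(L(v,u)\) is the length of \(\{y:|y|<1-v/4,\ v-1-s_iy<u_i\text{ for all }i\}\).

3) Fix \(u\). The \(N+2\) affine functions of \(v\) occurring in \(L\) have distinct slopes. For all but finitely many \(v\) they take distinct values, and then \(L(v,\cdot)\) is affine near \(u\). Also, \(L\) is uniformly Lipschitz in \(u\). Since \(\gamma\) has no atoms, dominated convergence gives \(W\in C^1(O)\).

4) The function \(W\) is the distribution function of the image of \(dy\,d\gamma(v)\), restricted to \(|y|<1-v/4\), under \((y,v)\mapsto(v-1-s_iy)_i\). The point \((0,2)\) is mapped to \((1,\dots,1)\), so this measure gives positive mass to \(O\). Thus \(\partial_1\cdots\partial_NW\ne0\), and Propositions D and E apply. Q.E.D.

**Proof of Theorem 4b):** Suppose that \(\rho_{2,K}(F-f)<1/7\). Throughout \(U\),
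\[
\Pi_{4567}(F)\ge\Big(\frac67\Big)^3-\frac37\Big(\frac87\Big)^2=\frac{24}{343}>0 .
\]
Hence condition 2 of Proposition C holds for every nonempty \(\Lambda\subset\{1,2,3\}\).

1) Let \(i,k\in\{1,2,3\}\) be distinct. By (5) and Proposition C,
\[
\lambda_{ik}(\Gamma)=0\quad\text{for every 1-thin }\Gamma\subset U_{ik}. \tag{7}
\]

2) Fix \(X'=(x_4,\dots,x_N)\). On \(U_{123}\), the product rule gives
\[
\begin{aligned}
\partial_{123}P-F\partial_{123}Q={}&F_1\partial_{23}Q+F_2\partial_{13}Q+F_3\partial_{12}Q\\
&+F_{12}\partial_3Q+F_{13}\partial_2Q+\partial_1(F_{23}Q).
\end{aligned} \tag{8}
\]
The last term is again a measure because all the others are. The left side is carried by the 2-thin set \(R\) obtained by projecting \(E\) and intersecting with \(U_{123}\).

3) By F3, the three terms on the second line of (8) vanish on \(R\). By F2, almost every section \(R\cap\{x_3=c\}\) is 1-thin. Hence (7) shows that \(R\) is null for the product of \(\lambda_{12}\) and \(dx_3\), which dominates \(\partial_{12}Q\). The same reasoning applies to \(\partial_{13}Q\) and \(\partial_{23}Q\).

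The right side of (8) thus vanishes on \(R\). It follows that \(\partial_{123}P=F\partial_{123}Q\) on all of \(U_{123}\), for every \(X'\).

4) A second application of Proposition C gives \(\lambda_{123}(U_{123})=0\). By (4), for \(0<s<1\),
\[
\sum_{e\in\{-1,1\}^3}e_1e_2e_3\,P(se,0)=0 .
\]
For \(s^3>1/7\), however, \(F(se,0)\) has the sign of \(f(se,0)=s^3e_1e_2e_3\). Since \(Q>0\), every term of the sum is positive, a contradiction. Q.E.D.

**Proof of Theorem 5a):**

1) Take \(a,b,h\) from (2). Let \(\varrho\) be the probability density proportional to \(e^{-s-1/s}\) for \(s>0\), extended by zero. It is smooth, and all its derivatives are integrable. Let \(s(y)\), \(0\le y<1\), be its quantile function, with \(s(0)=0\).

2) Let \(B\) be an even trapezoid, equal to 1 on \([-2,2]\) and to 0 outside \((-3,3)\). Rule \(i\) has antecedent \(h(u_i(x_i))\) in input \(i\), antecedent 1 elsewhere, and consequent \(B\).

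Add default rules with consequents \(C(y)\) and \(C(-y)\). Here \(C\) has compact support, is nondecreasing on \((-\infty,3]\), equals \(h(s(y))\) on \([0,1)\), and equals 1 on \([2,3]\).

3) Since \(C(-|y|)\le a\), the properties in (2) give
\[
\mu=h\Big(s(|y|)+\sum_iu_i\Big)\qquad(|y|<1).
\]
For \(|y|\ge1\), \(\mu\) does not depend on \(X\). Indeed, \(C(|y|)\ge b\) for \(1\le|y|\le2\), \(C(|y|)=1\) for \(2\le|y|\le3\), and \(B=0\) beyond. The area function is therefore a constant plus \(2G(\sum_iu_i)\), where
\[
G(t)=\int_0^\infty h(v)\,\varrho(v-t)\,dv .
\]

4) The function \(G\) is smooth and bounded on \((0,\infty)\), and \(G(0+)<b=G(\infty)\). It is not a polynomial, so \(G^{(N)}\not\equiv0\). Apply Propositions D and E with \(W=G(\sum_i u_i)\) on \((0,\infty)^N\). All the area functions used are \(C^\infty\). Q.E.D.

**Proof of Theorem 5b):**

1) Take \(h\) from (1), smooth with \(h'\ne0\) near some \(t_0>0\). Use one rule with antecedents \(h(u_i(x_i))\) and the trapezoid \(B\) above. Its firing strength is \(w=h(\sum_iu_i)\).

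Add default rules with consequents \(C(y)\) and \(C(-y)\). Now \(C\) has compact support, vanishes for \(y\le0\), is an increasing homeomorphism of \([0,1]\), and equals 1 on \([1,3]\). This symmetric base of three rules has area function
\[
\text{const}+2\int_0^1\max\{C(y),w\}\,dy=\text{const}+2\int_0^wC^{-1}(v)\,dv .
\]

2) Let \(g\) be smooth, with \(g'\) compactly supported in \((0,1)\). For large \(c\), both \(C^{-1}(v)=v\) and \(C^{-1}(v)=v+g'(v)/c\) are admissible. Hence \(g(w)\) is a linear combination of a constant and two smooth area functions, provided \(\sum_i u_i\) stays near \(t_0\).

Take \(u_i=t_0/N+\epsilon\varphi_i\) with \(\epsilon\) small, and recall that \(h\) is a diffeomorphism near \(t_0\). We obtain the following statement: *if \(G\) is smooth and the \(\varphi_i\) are smooth, bounded, and increasing, then \(G(\sum_i\varphi_i(x_i))\) is a linear combination of a constant and the smooth area functions of two symmetric bases of three rules.*

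3) Let \(f\in C^r(\mathbb R^N)\) and fix a box \(K\). Choose \(\psi\in C_c^\infty((-2/3,2/3))\) whose integer translates sum to 1. Let \(\tau_k\) be the Taylor polynomial of degree \(r\) of \(f\) at \(k/n\), and set
\[
f_n(X)=\sum_k\tau_k(X)\prod_i\psi(nx_i-k_i).
\]
The sum runs over a finite cube of indices, large enough that the weights sum to 1 near \(K\). On the supports that meet \(K\), we have \(D^\beta(f-\tau_k)=o(n^{|\beta|-r})\) uniformly for \(|\beta|\le r\). Leibniz's rule then gives \(\rho_{r,K}(f_n-f)\to0\).

4) Fix \(n\). Group the terms of \(f_n\) by the parities of \(k_1,\dots,k_N\) and by the multiindex of the Taylor monomial. There are \(2^N\binom{N+r}N\) groups, each of the form
\[
H(X)=c(X)\prod_i\psi_i(x_i).
\]
Here \(\psi_i\) is smooth and supported in at most \(L\) disjoint compact intervals, for some \(L\). The coefficient \(c\) is constant on each cell formed by a product of these intervals.

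5) Number the intervals of each input from left to right, starting at 0. Choose bounded smooth \(\varphi_i\) with \(\varphi_i'>0\) and
\[
|\varphi_i-lL^{i-1}|<\frac1{3N}\quad\text{on interval } l .
\]
Then \(\Phi=\sum_i\varphi_i(x_i)\) maps different cells to within \(1/3\) of different integers. We can thus choose a smooth \(G\) with \(G^{(N)}(\Phi)=c\) on every cell. As \(\delta\to0\),
\[
\delta^{-N}\sum_{e\in\{0,1\}^N}(-1)^{N-|e|}\,G\Big(\sum_i(\varphi_i+\delta e_i\psi_i)(x_i)\Big)\longrightarrow G^{(N)}(\Phi)\prod_i\psi_i=H
\]
in \(E^r\). For small \(\delta\), all the functions \(\varphi_i+\delta e_i\psi_i\) are increasing.

6) By step 2, each group requires at most \(6\cdot2^N\) rules. The bases are already symmetric, so Proposition D adds only one default rule. The total is at most \(1+6\cdot4^N\binom{N+r}N\), and the output is \(C^\infty\). Q.E.D.
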